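# Envelope Weighting: One Classifier for Optimizing All Power Means of Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for imbalanced data are judged by the worst-case, harmonic, geometric or arithmetic mean of their class recalls, and fine-tuning methods such as SelMix train a separate model for each choice. We ask how many models are needed to serve every power mean of the recalls. With $K$ classes, one randomized classifier is always within a factor $(1+o(1))\sqrt{(\ln K)/2}$ of optimal for all of them, and the order $\sqrt{\ln K}$ cannot be improved. The general bound known before was $O(\ln K)$. For a factor $1+\varepsilon$, the worst-case number of classifiers is

$$\Theta\left(\sqrt{\varepsilon^{-1}\,\ln K\,\cdot\,\ln\min\{\ln K,\,1/\varepsilon\}}\right),$$

compared with the earlier $O(\varepsilon^{-1}\ln K)$. The upper bounds hold for every data distribution and every model family containing the constant classifiers. They keep their order under coverage constraints.

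## 1. Introduction

Accuracy hides failures on rare classes, so long-tailed classifiers are evaluated by **Non-Decomposable Metrics (NDM)** such as Min Recall, H-mean and G-mean (Narasimhan & Menon, 2021). Together with Mean Recall, these are the power means of the recalls with exponents $-\infty,-1,0$ and $1$. The exponent sets how much the weak classes matter, and an application rarely dictates its value.

SelMix (Ramasubramanian et al., 2023) fine-tunes once per objective. Its authors also evaluate each model on the objectives it was not trained for (their Appendix M). They find that little is lost, and they recommend the coverage-constrained models as a default. This raises a question. **Is there always one classifier that is good for all of these metrics, and if not, how many are needed?**

Prior work on NDM treats the metric as fixed (Cotter et al., 2019; Narasimhan et al., 2022). The closest results we know come from resource allocation. Goel & Meyerson (2006) approximate all symmetric concave profits over a convex set with one solution, which gives a factor $O(\ln K)$ in our setting. Kim et al. (2025) cover the power means with a portfolio of solutions, as Golovin et al. (2008) did for $\ell_p$ norms. Their argument gives $O(\varepsilon^{-1}\ln K)$ classifiers here. The first result covers more metrics than ours, and the second does not need convexity.

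In this paper, we show that the right order for power means over a convex set is $\sqrt{\ln K}$. Our single classifier weights each class by an upper envelope of the weights that the individual metrics ask for. The envelope is the normalized maximum likelihood distribution of universal coding (Shtarkov, 1987), and we combine it with proportional fairness (Kelly, 1997) through a fixed point. Our portfolios rest on a convexity property of the optimal value as a function of the exponent. The way convexity yields a square root is borrowed from the cooling schedules of Štefankovič et al. (2009).

We prove matching lower bounds on problems whose classes are subcubes. On such a problem, the optimum of any one power mean loses a power of $K$ on another. So does the optimum of Mean Recall under coverage constraints.

## 2. Problem Setup

There are $K\ge 8$ classes with priors $\pi_k$, and we write $\Lambda=\ln K$. A classifier $h$ has confusion matrix $C[h]$ and recalls $r_k=C_{kk}[h]/\pi_k$. For $p\in[-\infty,1]$ we define

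$$\psi_p(r)=\Big(\frac1K\sum_k r_k^p\Big)^{1/p},$$

where $\psi_0$ is the geometric mean and $\psi_{-\infty}$ is the minimum.

Fix a model family that contains the constant classifiers, for example all affine heads on a frozen backbone. As is usual for NDM, we allow randomized mixtures of models. Let $\mathcal R$ be the set of their recall vectors. We take it to be closed; otherwise our guarantees hold up to an arbitrarily small error. The upper bounds use only the following property, in which $\mathbf 1/K$ is the recall vector of a uniform guess.

**(R)** The set $\mathcal R\subseteq[0,1]^K$ is compact and convex, and contains $\mathbf 1/K$.

We write $\psi_p^*=\max_{r\in\mathcal R}\psi_p(r)$, which lies in $[1/K,1]$. A **portfolio** is a finite subset of $\mathcal R$. It has **ratio** $\rho$ on a set $I$ of exponents if, for each $p\in I$, some member $r$ satisfies $\psi_p(r)\ge\psi_p^*/\rho$.

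We also put $\kappa=1/\min_k\max_{r\in\mathcal R}r_k$. Without constraints, the constant classifiers give $\kappa=1$. Operations on vectors are coordinatewise, and all constants hidden in asymptotic notation are absolute.

## 3. Envelope Weighting for Optimizing NDM

For a positive vector $x$, define its **tilt** $T_s(x)=x^s/\sum_kx_k^s$. Under the SelMix parameterization $C_k=\pi_k\,\mathrm{softmax}(\tilde C_k)$, we have

$$\frac{\partial\ln\psi_p}{\partial\tilde C_{kl}}=T_p(r)_k\Big(\delta_{kl}-\frac{C_{kl}}{\pi_k}\Big).$$

Up to scale, the metric therefore enters the SelMix gain only through the class weights $T_p(r)$. As $p$ varies, these weights trace a curve in the simplex. We look for one weight vector that nearly dominates such curves.

Given positive weights $w$ with sum one, let $r(w)$ maximize $\sum_kw_k\ln r_k$ over $\mathcal R$, and put $y(w)=w/r(w)$. The **envelope** is

$$\omega(w)_k=\max_{0\le s\le1}\ \max\big\{T_s(r(w))_k,\ T_s(y(w))_k\big\}.$$

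The tilts of $r$ handle the metrics from G-mean to Mean Recall. The tilts of $y$ handle those from G-mean to Min Recall.

**Theorem 3.1.** *There are weights $w$ with $w=\omega(w)/\rho$, where $\rho=\sum_k\omega(w)_k$. The single recall vector $r(w)$ has ratio $\rho$ on $[-\infty,1]$, and*

$$\rho\le1+\sqrt{\tfrac12\ln(\kappa K\rho)}.$$

For $\kappa=1$, this gives $\rho<3.01$ with a thousand classes and $\rho<3.76$ with a million. The classifier is of a familiar kind, since it maximizes the cost-sensitive metric $\sum_ky_kr_k$.

To get close to the optimum, we need several classifiers. Put $J=\ln\min\{\Lambda,1/\varepsilon\}$.

**Theorem 3.2.** *Let $0<\varepsilon\le1/2$ and $L\ge1$.*

1. *Some portfolio of size $O\big(1+\sqrt{\ln(1/\psi^*_{-\infty})/\varepsilon}\big)$ has ratio $1+\varepsilon$ on $[-1,1]$. This size is $O(\sqrt{\Lambda/\varepsilon})$.*
2. *Some portfolio of size $O(\sqrt{\Lambda J/\varepsilon})$ has ratio $1+\varepsilon$ on $[-\infty,1]$.*
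3. *Some portfolio of size at most $L$ has ratio $O(1+\sqrt\Lambda/L)$ on $[-\infty,1]$.*

In parts 1 and 2, each member mixes at most two single-metric optima. Part 1 does not depend on $K$ when the best Min Recall is bounded below. Both theorems are proved in Appendix B.

## 4. Theoretical Analysis

### 4.1. Subcube Problems

Let the instance space be $[v_1]\times\dots\times[v_n]$. A subcube of **type** $S\subseteq[n]$ fixes the coordinates in $S$ and leaves the others free. There are $v_S=\prod_{i\in S}v_i$ subcubes of type $S$. We create one class for each subcube, with the uniform distribution on it, and allow all classifiers.

Small subcubes are cheap to serve, so Mean Recall favors them. Min Recall divides its effort equally among the types. Each intermediate exponent concentrates on subcubes of its own size, which puts the metrics in conflict.

**Theorem 4.1.** *For every $K\ge8$ and $0<\varepsilon\le1/2$, each of the following holds on some $K$-class problem with a finite instance space.*

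1. *Ratio $1+\varepsilon$ on $[-1,0]$ requires $\Omega(\sqrt{\Lambda/\varepsilon})$ classifiers.*
2. *Ratio $1+\varepsilon$ on $[-\infty,0]$ requires $\Omega(\sqrt{\Lambda J/\varepsilon})$ classifiers.*
3. *Every portfolio of size $L$ has ratio $\Omega(\sqrt\Lambda/L)$ on $[-1,0]$.*

By part 3, no classifier achieves a constant ratio even for the metrics between H-mean and G-mean.

### 4.2. Comparison

*Table 1. Worst-case guarantees for the power means of recall.*

| Quantity | From earlier work | This paper |
|---|---|---|
| Ratio of one classifier | $O(\Lambda)$ | $\Theta(\sqrt\Lambda)$ |
| Ratio of $L$ classifiers | $O(1+\Lambda/L)$ | $\Theta(1+\sqrt\Lambda/L)$ |
| Size for ratio $1+\varepsilon$, H-mean to Mean Recall | $O(\Lambda/\varepsilon)$ | $\Theta(\sqrt{\Lambda/\varepsilon})$ |
| Size for ratio $1+\varepsilon$, Min Recall to Mean Recall | $O(\Lambda/\varepsilon)$ | $\Theta(\sqrt{\Lambda J/\varepsilon})$ |

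One might hope that a well-chosen power mean could replace the envelope. None can.

**Proposition 4.2.** *Consider the subcube problem on $[2]^n$, where $K=3^n$. For every $p$, the maximizer of $\psi_p$ loses a factor of at least $(5/4)^n>K^{0.2}$ on Min Recall or on Mean Recall.*

### 4.3. Extension to Coverage Constraints

Suppose every class must be predicted with probability at least $\alpha/K$, where $0<\alpha<1$. These constraints are linear and the uniform guess meets them, so (R) still holds. Mixing a constant classifier with the uniform guess gives $\kappa\le\min\{K,1/(1-\alpha)\}$. Theorems 3.1 and 3.2 therefore apply to the constrained objectives as well.

The constraints alone do not make a classifier good for the other metrics.

**Proposition 4.3.** *Give the problem of Proposition 4.2 equal priors. Every maximizer of Mean Recall under the coverage constraints has Min Recall at most $\alpha3^{-n}$. Another classifier meets the same constraints with Min Recall at least $(1-\alpha)2^{-n}$. The factor between them exceeds $(1-\alpha)K^{0.36}$.*

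## 5. Conclusion and Discussion

We determined, up to constant factors, how the number of classifiers trades off against their guarantee over all power means of recall. Since the upper bounds use only (R), they also apply to dividing goods among $K$ agents with additive, normalized valuations.

Our results concern which classifiers exist. We do not prove that mixup fine-tuning finds them, and we do not determine the leading constant. The hard instances have small recalls, so they are consistent with the good transfer that SelMix shows on CIFAR-10. They show that such transfer cannot be guaranteed in general.

# Appendix

## A. Notation and Standard Facts

We write $\mathrm{loss}_p(x)=\ln(\psi_p^*/\psi_p(x))$ and $\chi(t)=t-1-\ln t\ge0$.

Power means, weighted or not, are nondecreasing in the exponent. For $p\le1$, the function $\psi_p$ is monotone, concave and homogeneous of degree one. For finite $p$ and positive $x$, its gradient is $\psi_p(x)T_p(x)/x$. Hence

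$$\psi_p(x')\le\psi_p(x)\sum_kT_p(x)_k\frac{x'_k}{x_k}.\tag{1}$$

For $q>0$ and $0<p\le1$, we also have

$$\psi_{-q}\le K^{1/q}\psi_{-\infty},\qquad\psi_1\le K^{1/p-1}\psi_p.\tag{2}$$

The Rényi divergence is $D_s(B\|U)=\frac1{s-1}\ln\sum B^sU^{1-s}$. It is nonnegative, is nondecreasing in $s$, and does not increase under marginalization. Its limit at $s=1$ is the KL divergence (van Erven & Harremoës, 2014).

## B. Proofs for Mathematical Results

### B.1. Proof of Theorem 3.1

**The fixed point.** Let $\mathcal W$ be the set of probability vectors with all entries at least $K^{-2}$. For $w\in\mathcal W$, the maximizer $r(w)$ is unique by strict concavity. Comparison with $\mathbf 1/K$ gives $w_k\ln r(w)_k\ge-\Lambda$, so $r(w)$ is bounded away from zero. By the maximum theorem, $r(w)$ is continuous, and so is $\omega(w)$.

Since $T_0$ is uniform, $1/K\le\omega_k\le1$. Thus $w\mapsto\omega(w)/\sum_k\omega(w)_k$ maps $\mathcal W$ into itself, and Brouwer's theorem gives a fixed point. Write $r$ and $y$ for its vectors. First-order optimality of $r$ gives

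$$\langle y,r'\rangle\le1\qquad\text{for all }r'\in\mathcal R.\tag{3}$$

**The ratio.** Let $r'\in\mathcal R$. If $0\le p\le1$, then $T_p(r)\le\rho w$. By (1) and (3), $\psi_p(r')\le\rho\,\psi_p(r)$.

If $-\infty<p<0$, put $s=-p/(1-p)\in(0,1)$ and $z=T_s(y)/y$. Since $(s-1)p=s$, we have $T_p(z)=T_s(y)$, that is, $T_p(z)/z=y$. By (1) and (3), $\psi_p(r')\le\psi_p(z)$. Moreover, $z\le\rho w/y=\rho r$. So again $\psi_p(r')\le\rho\,\psi_p(r)$. Taking a limit covers $p=-\infty$.

**The size of the envelope.** For positive $x$, let $m_x(s)=\sum_kT_s(x)_k\ln x_k$. Then

$$\partial_sT_s(x)_k=T_s(x)_k\big(\ln x_k-m_x(s)\big),$$

and $m_x'(s)$ is the variance of $\ln x$ under $T_s(x)$. Two applications of Cauchy–Schwarz give

$$\sum_k\int_0^1|\partial_sT_s(x)_k|\,ds\le\int_0^1\sqrt{m_x'(s)}\,ds\le\sqrt{A_x},\qquad A_x:=m_x(1)-m_x(0).$$

Join the two families of tilts into one path from $T_1(y)$ through the uniform vector to $T_1(r)$. The maximum of a coordinate along this path is at most half the sum of its two endpoint values and its total variation. Summing over the coordinates,

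$$\rho\le1+\tfrac12\big(\sqrt{A_r}+\sqrt{A_y}\big)\le1+\sqrt{(A_r+A_y)/2}.$$

Now $m_r(1)\le0$ because $r\le1$, and $m_y(1)\le\ln\kappa$ because (3) gives $y\le\kappa$. Finally,

$$m_r(0)+m_y(0)=\frac1K\sum_k\ln w_k\ge-\ln(K\rho).$$

Hence $A_r+A_y\le\ln(\kappa K\rho)$. ∎

### B.2. Proof of Theorem 3.2

For finite $p<1$, let $r_p$ maximize $\psi_p$ over $\mathcal R$. This vector is positive. For $p\le0$, a zero entry would give $\psi_p=0$. For $0<p<1$, it would give an infinite derivative in the direction of $\mathbf 1/K$. The maximizer is unique, because $\sum_kr_k^p/p$ and $\sum_k\ln r_k$ are strictly concave. By the maximum theorem, it is continuous in $p$.

Let $\mathbb E_p$ denote the average over classes under $\mu_p=T_p(r_p)$, and define

$$\phi(p)=p\ln\psi_p^*,\qquad m(p)=\mathbb E_p\ln r_p.$$

Then $\mu_p=r_p^p\,e^{-\phi(p)}/K$, and first-order optimality reads

$$\mathbb E_p[r/r_p]\le1\qquad\text{for all }r\in\mathcal R.\tag{4}$$

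We first prove two lemmas.

**Lemma B.1.** *For all finite $p,p'<1$,*

$$0\le(1-p')\,\mathbb E_p\ln(r_p/r_{p'})\le\phi(p')-\phi(p)-(p'-p)m(p).$$

*Hence $\phi$ is convex with subgradient $m$, and $m$ is nondecreasing. Moreover,*

$$\ln\psi^*_{-\infty}\le m\le0,\qquad\sum_{Q=1,2,4,\dots}Q\,\big(m(-Q)-m(-2Q)\big)\le\Lambda.$$

*Proof.* The left inequality follows from (4) and Jensen's inequality. For the right one, apply (4) at $p'$ with $r=r_p$ and change the measure:

$$0\ge\ln\mathbb E_p\Big[\frac{\mu_{p'}r_p}{\mu_pr_{p'}}\Big]\ge\mathbb E_p\Big[(1-p')\ln\frac{r_p}{r_{p'}}+(p'-p)\ln r_p\Big]-\phi(p')+\phi(p).$$

Clearly $m\le0$. For $p'<p$ we have $m(p)\ge(\phi(p)-\phi(p'))/(p-p')$. By (2), the right side tends to $\ln\psi^*_{-\infty}$ as $p'\to-\infty$.

The quantity $H(p)=pm(p)-\phi(p)$ is the KL divergence of $\mu_p$ from the uniform vector, so it lies in $[0,\Lambda]$. The subgradient inequality $\phi(-Q)-\phi(-2Q)\ge Qm(-2Q)$ gives

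$$H(-2Q)-H(-Q)\ge Q\big(m(-Q)-m(-2Q)\big).$$

The left side telescopes. ∎

For an interval $I=[p_1,p_2]$, define $\delta(I)=(p_2-p_1)(m(p_2)-m(p_1))$.

**Lemma B.2.** *Let $a=r_{p_1}$, $b=r_{p_2}$, $0<\varepsilon\le1/2$ and $Q\ge1$.*

1. *If $I\subset[0,1)$ and $\delta(I)\le\varepsilon$, then $\mathrm{loss}_p(a)\le2\varepsilon$ on $I$.*
2. *If $I\subseteq[-1,0]$ and $\delta(I)\le\varepsilon$, then $\mathrm{loss}_p((a+b)/2)\le30\varepsilon$ on $I$.*
3. *If $I\subseteq[-2Q,-Q]$ and $\delta(I)\le Q\varepsilon$, there are $O(\sqrt{\min\{Q,1/\varepsilon\}})$ mixtures of $a$ and $b$ such that, for each $p\in I$, one of them has loss at most $5\varepsilon$.*
4. *If $I\subseteq[-2Q,-Q]$, then $\mathrm{loss}_p(a)\le2\Lambda^2(p_2-p_1)^2/Q^3$ on $I$.*

*Proof.* Write $\delta=\delta(I)$. For $p,p'\in I$, convexity gives

$$\phi(p')-\phi(p)-(p'-p)m(p)\le\delta.\tag{5}$$

Together with Lemma B.1 and (4), this yields

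$$0\le\mathbb E_p\ln\frac{r_p}{r_{p'}}\le\frac\delta{1-p'},\qquad\mathbb E_p\,\chi\Big(\frac{r_{p'}}{r_p}\Big)\le\frac\delta{1-p'}.\tag{6}$$

Write $p=\sigma p_1+(1-\sigma)p_2$. By (5), $\sigma\phi(p_1)+(1-\sigma)\phi(p_2)\le\phi(p)+\delta$. Hence

$$\frac{e^{-\phi(p)}}K\,a^{\sigma p_1}b^{(1-\sigma)p_2}\le e^\delta\mu_{p_1}^\sigma\mu_{p_2}^{1-\sigma}\le e^\delta\big(\sigma\mu_{p_1}+(1-\sigma)\mu_{p_2}\big).\tag{7}$$

We also use that $\psi_p(x)/\psi_p^*$ is the $\mu_p$-weighted power mean of $x/r_p$ with exponent $p$.

**1.** For $p\ge0$, that mean is at least the geometric mean. So (6) gives $(1-p_1)\,\mathrm{loss}_p(a)\le\delta$. By Jensen's inequality and (5),

$$p\ln\psi_p(a)=\phi(p_1)+\ln\mathbb E_{p_1}a^{p-p_1}\ge\phi(p_1)+(p-p_1)m(p_1)\ge\phi(p)-\delta.$$

So $p\,\mathrm{loss}_p(a)\le\delta$ as well. Add the two bounds and use $1-p_1+p\ge1$.

**2.** Put $c=r_p$ and $t=(a+b)/(2c)$. Since $p\ge-1$, the loss is at most $\ln\mathbb E_p[1/t]$. We use the identity

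$$1/t=1-\ln t+\chi(1/t).$$

By convexity and (6), both $\mathbb E_p[-\ln t]$ and $\mathbb E_p\chi(t)$ are at most $\delta$.

For $t\ge1/4$, we have $\chi(1/t)\le4\chi(t)$. Indeed, both functions vanish at $t=1$, and their derivatives with respect to $\ln t$ are $(t-1)/t$ and $t-1$. These classes contribute at most $4\delta$ to $\mathbb E_p\chi(1/t)$.

For the classes with $t<1/4$, we have $c>2a$ and $c>2b$. Since $p_1,p_2\le0$, their weight $\mu_p$ is at most the left side of (7). Also, $u\le7\chi(u)$ for $u\ge2$, so

$$\chi(1/t)\le1/t\le2\min\{c/a,c/b\}\le14\min\{\chi(c/a),\chi(c/b)\}.$$

By (6) and (7), these classes contribute at most $14e^\delta\delta$. In total, $\mathbb E_p[1/t]\le1+5\delta+14e^\delta\delta\le1+30\delta$.

**3.** Put $q=-p$, $\lambda=\sigma p_1/p\in[0,1]$ and $g=a^\lambda b^{1-\lambda}$. Then $g^{-q}=a^{\sigma p_1}b^{(1-\sigma)p_2}$. For every positive $x$, (7) gives

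$$e^{q\,\mathrm{loss}_p(x)}=\frac{e^{-\phi(p)}}K\sum_kx_k^{-q}\le e^{q\varepsilon}\max_{i=1,2}\mathbb E_{p_i}(g/x)^q.\tag{8}$$

Let $\tau=\max\{\varepsilon,1/(2Q)\}$ and $n=\lceil2/\sqrt\tau\rceil$. We use the mixtures $x=\beta a+(1-\beta)b$ for which $\beta$ or $1-\beta$ equals $i^2/(2n^2)$ with $i\in[n]$.

One of these weights has $\mathrm{kl}(\lambda,\beta)\le\tau$, where $\mathrm{kl}$ is the binary KL divergence. To see this, assume by symmetry that $\lambda\le1/2$, and take the smallest $\beta=i^2/(2n^2)\ge\lambda$. Then $\beta-\lambda\le i/n^2$, and

$$\mathrm{kl}(\lambda,\beta)\le\frac{(\beta-\lambda)^2}{\beta(1-\beta)}\le\frac4{n^2}\le\tau.$$

Let $d=\ln(a/b)$. The AM–GM inequality, once with weight $\lambda$ and once with weight $\beta$, gives

$$g/x\le e^{\mathrm{kl}(\lambda,\beta)},\qquad g/x\le e^{(\lambda-\beta)d}.$$

If $\tau=\varepsilon$, the first bound and (8) give a loss of at most $2\varepsilon$.

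Otherwise $q\,\mathrm{kl}(\lambda,\beta)\le1$, and Pinsker's inequality gives $(\lambda-\beta)^2\le1/(2q)$. With $z=q(\lambda-\beta)d$,

$$(g/x)^q\le e^{\min\{z,1\}}\le1+z+\min\{z^2,|z|\}\le1+z+q\min\{d^2,|d|\}.$$

For either sign, $\min\{d^2,|d|\}\le3\chi(e^{\pm d})$. By (6), the quantities $|\mathbb E_{p_i}d|$, $\mathbb E_{p_1}\chi(e^{-d})$ and $\mathbb E_{p_2}\chi(e^d)$ are all at most $\delta/Q\le\varepsilon$. Thus $\mathbb E_{p_i}(g/x)^q\le1+4q\varepsilon$, and (8) gives a loss of at most $5\varepsilon$.

**4.** Let $f(p)=\ln\big(\frac1K\sum_ka_k^p\big)$. Then $f(p_1)=\phi(p_1)$ and $f'(p_1)=m(p_1)$. With $\nu=T_p(a)$, we have $f''(p)=\mathrm{Var}_\nu(\ln\nu)/p^2$.

Under $\nu$, the event $-\ln\nu>\Lambda+s$ has probability at most $e^{-s}$. The variance is therefore at most $(\Lambda+1)^2+1\le4\Lambda^2$. Taylor's theorem and the convexity of $\phi$ give

$$|p|\,\mathrm{loss}_p(a)=f(p)-\phi(p)\le2\Lambda^2(p-p_1)^2/Q^2.\qquad∎$$

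*Proof of Theorem 3.2.* It is enough to achieve loss $30\varepsilon$ and then rescale $\varepsilon$.

Suppose that $m$ increases by $V$ over an interval of length $\ell$. Cut the interval into $n$ equal steps of $p$, and also into $n$ equal steps of the continuous function $m$. This gives at most $2n$ pieces, each with $\delta\le\ell V/n^2$. So $O(1+\sqrt{\ell V/\eta})$ pieces suffice to make $\delta\le\eta$.

**1.** Let $\bar p=1/(1+\varepsilon/\Lambda)$. By (2), $r_{\bar p}$ has loss at most $\varepsilon$ on $[\bar p,1]$. Partition $[-1,0]$ and $[0,\bar p]$ with $\eta=\varepsilon$. Lemma B.1 gives $V\le\ln(1/\psi_{-\infty}^*)$, and parts 1 and 2 of Lemma B.2 supply one classifier per piece.

**2.** By (2), $r_{-\Lambda/\varepsilon}$ has loss at most $\varepsilon$ on $[-\infty,-\Lambda/\varepsilon]$. It remains to cover the blocks $[-2Q,-Q]$, where $Q\le\Lambda/\varepsilon$ is a power of two.

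For $Q>\Lambda$, part 4 of Lemma B.2 covers a block with $O(1+\Lambda/\sqrt{Q\varepsilon})$ classifiers. These numbers sum to $O(\ln(1/\varepsilon)+\sqrt{\Lambda/\varepsilon})=O(\sqrt{\Lambda/\varepsilon})$.

For $Q\le\Lambda$, put $V_Q=m(-Q)-m(-2Q)$ and $M_Q=\min\{Q,1/\varepsilon\}$. Partition the block with $\eta=Q\varepsilon$ and apply part 3 of Lemma B.2. Up to a constant, the number of classifiers is

$$\sum_{Q\le\Lambda}\sqrt{M_Q}\Big(1+\sqrt{V_Q/\varepsilon}\Big)\le O(\sqrt\Lambda)+\Big(\sum_{Q\le\Lambda}\frac{M_Q}Q\Big)^{1/2}\Big(\sum_Q\frac{QV_Q}\varepsilon\Big)^{1/2}.$$

The first sum on the right is $O(J)$. The second is at most $\Lambda/\varepsilon$ by Lemma B.1.

**3.** Part 2 with $\varepsilon=1/2$ gives $N=O(\sqrt\Lambda)$ classifiers. Split them into at most $L$ groups of size at most $\lceil N/L\rceil$, and average each group. By monotonicity and homogeneity, the ratio is at most $\frac32\lceil N/L\rceil$. ∎

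### B.3. Proof of Theorem 4.1

**The instance.** Fix an integer $N\ge1$ with $N2^N\le\Lambda$. For each $j\in[N]$, take a block of

$$n_j=\Big\lfloor\frac\Lambda{N2^j}\Big\rfloor\ge\frac\Lambda{2N2^j}$$

coordinates with alphabet size $2^{2^j}$. Since $\ln(1+2^{2^j})\le2^j$, the number of subcubes $K_1=\prod_i(1+v_i)$ is at most $K$. Append binary coordinates until $K/3<K_1\le K$. Give each of the remaining $K-K_1$ classes its own point outside the cube.

**Reduction to a divergence.** Given a classifier, let $u_k$ be the probability that it predicts $k$ on a uniform point of the cube. A class of type $S$ has $r_k\le v_Su_k$. Let $U(S)$ be the sum of $u_k$ over the classes of type $S$, increased if necessary so that $U$ is a probability vector. Then

$$\text{the average recall of the classes of type }S\text{ is at most }U(S).\tag{9}$$

Conversely, take any probability vector $U$. Draw $S\sim U$ and predict the subcube of type $S$ that contains the input. This gives every class of type $S$ the recall $U(S)$.

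For $q>0$, let $B_q(S)=v_S^{1/(1+q)}/Z$, where $Z$ normalizes. Under $B_q$, the coordinates belong to $S$ independently, with odds $v_i^{1/(1+q)}$. Write $D=D_{1+q}(B_q\|U)$. By (9) and Jensen's inequality,

$$\sum_kr_k^{-q}\ge\sum_Sv_SU(S)^{-q}+K-K_1=Z^{1+q}e^{qD}+K-K_1.$$

The minimum over classifiers is attained with equality and $D=0$. Since $Z^{1+q}\ge K_1>K/3$, we get $e^{q\,\mathrm{loss}_{-q}(r)}\ge\frac13e^{qD}+\frac23$. Hence

$$\mathrm{loss}_{-q}(r)\ge\max\big\{D/3,\ D-(\ln3)/q\big\}.\tag{10}$$

**Part 3.** Take $N=1$ and $q\in[1/2,1]$. Write the inclusion probability in block 1 as $\sin^2t$. Then $t$ ranges over a fixed interval $I$ of positive length.

Let $e_t$ and $z$ be the coordinatewise square roots of the marginals of $B_q$ and $U$ on block 1. They are unit vectors, and

$$\langle e_t,e_{t'}\rangle=\cos^{n_1}(t-t')\le e^{-n_1(t-t')^2/2}.$$

Passing to order $1/2$ and to the marginals gives $e^{-D}\le\langle e_t,z\rangle^2$. So (10) gives

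$$\psi_{-q}(r)/\psi^*_{-q}\le9\langle e_t,z\rangle^2.$$

The matrix $\int_Ie_te_t^\top dt$ has the same norm as the integral operator with kernel $\langle e_t,e_{t'}\rangle$. By the Schur test, that norm is at most $\sqrt{2\pi/n_1}$. Thus $\int_I\langle e_t,z\rangle^2dt\le\sqrt{2\pi/n_1}$.

If $L$ classifiers have ratio $\rho$, then summing over them and integrating gives $|I|/\rho\le9L\sqrt{2\pi/n_1}$. Since $n_1\ge\Lambda/4$, part 3 follows. It also implies parts 1 and 2 when $\varepsilon$ is bounded below, so we may assume that $\varepsilon$ is smaller than a suitable absolute constant.

**Two bounds on total variation.** First, if $D\le\eta$ and $q\eta\le1$, then

$$\mathrm{TV}(B_q,U)\le2\sqrt{\eta/(1+q)}.\tag{11}$$

For $q\le1$, this follows from Pinsker's inequality. For $q\ge1$, put $f=B_q/U$ and use

$$f^{1+q}\ge1+(1+q)(f-1)+\tfrac12q(1+q)(f-1)_+^2.$$

Averaging under $U$ gives $\frac12q(1+q)\mathrm{TV}^2\le e^{q\eta}-1\le2q\eta$, which is (11).

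Second, there is an absolute $c>0$ such that, for $1/2\le\theta<\theta'\le4/5$,

$$\mathrm{TV}\big(\mathrm{Bin}(n,\theta),\mathrm{Bin}(n,\theta')\big)\ge c\min\{1,\sqrt n(\theta'-\theta)\}.\tag{12}$$

To see this, let $k=\lfloor(n-1)\theta\rfloor$. The derivative of $\mathbf P(\mathrm{Bin}(n,s)>k)$ in $s$ is $n\mathbf P(\mathrm{Bin}(n-1,s)=k)$. By Stirling's formula, it is at least $c\sqrt n$ for $\theta\le s\le\min\{\theta+n^{-1/2},4/5\}$. Integrating gives (12).

**Parts 1 and 2.** For part 1, take $N=1$. For part 2, take

$$N=\max\big\{1,\lfloor\tfrac12\log_2\min\{\Lambda,1/\varepsilon\}\rfloor\big\}=\Theta(J).$$

In both cases, $N2^N\le\Lambda$ and $3\varepsilon2^N\le1$.

Let range $j$ consist of the values $q$ with $2^{j-1}<1+q\le2^j$. Range 1 corresponds to $p\in[-1,0)$. As $q$ runs through range $j$, the inclusion probability $\theta_j(q)$ in block $j$ runs through $[2/3,4/5)$.

Say that a classifier serves $q$ if its loss at $p=-q$ is at most $\varepsilon$. If $q$ is in range $j$, then (10) and (11) give $\mathrm{TV}(B_q,U)\le5\sqrt{\varepsilon/2^j}$. Suppose the classifier also serves $q'$ in a range $j'$ with $j\le j'\le N$. The triangle inequality and (12) give

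$$c\min\big\{1,\sqrt{n_j}\,|\theta_j(q)-\theta_j(q')|\big\}\le10\sqrt{\varepsilon/2^j}.\tag{13}$$

If $j'\ge j+2$, then $\theta_j(q')<\sqrt2/(1+\sqrt2)<0.59$. This contradicts (13) for small $\varepsilon$. So each classifier serves values in at most two of the $N$ ranges.

If $j'=j$ and $\varepsilon$ is small, (13) gives

$$|\theta_j(q)-\theta_j(q')|=O\Big(\sqrt{\varepsilon/(2^jn_j)}\Big)=O\big(\sqrt{\varepsilon N/\Lambda}\big).$$

Each range therefore needs $\Omega(\sqrt{\Lambda/(\varepsilon N)})$ classifiers, and the $N$ ranges together need $\Omega(\sqrt{\Lambda N/\varepsilon})$. ∎

### B.4. Proofs of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* By (9), its converse and concavity, maximizing $\psi_p$ reduces to choosing $U$ and giving the $2^{|S|}$ classes of type $S$ the recall $U(S)$. It follows that $\psi^*_{-\infty}=2^{-n}$ and $\psi_1^*=(2/3)^n$.

For $p=1$, the maximizer predicts only single points and has Min Recall zero. For $p<1$, the unique optimal recall vector has $U(S)\propto o^{|S|}$, where $o=2^{1/(1-p)}$, with $o=1$ at $p=-\infty$. The factors it loses on Min Recall and on Mean Recall are

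$$\Big(\frac{1+o}2\Big)^n\qquad\text{and}\qquad\Big(\frac{2+2o}{1+2o}\Big)^n.$$

The first increases in $o$ and the second decreases. Both equal $(5/4)^n$ at $o=3/2$. ∎

*Proof of Proposition 4.3.* With equal priors, the input is uniform on the cube, so the coverage of class $k$ is $u_k$. Writing $S(k)$ for its type, we have $K\psi_1(r)\le\sum_k2^{|S(k)|}u_k$.

Under the constraints $u_k\ge\alpha/K$, the right side is largest exactly when every class other than the single points has $u_k=\alpha/K$. The classifier described after (9) attains this value. Hence every maximizer gives the class of type $\emptyset$ the recall $\alpha/K=\alpha3^{-n}$.

Now mix the Min Recall optimum and the uniform guess with weights $1-\alpha$ and $\alpha$. This meets the constraints and has Min Recall at least $(1-\alpha)2^{-n}$. Finally, $(3/2)^n>K^{0.36}$. ∎
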